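\documentclass{entcs}
\usepackage{prentcsmacro}
\usepackage{amsmath,amssymb}
\usepackage{xspace}

\newcommand{\TL}{\ensuremath{\mathrm{3LQST}_{0}^{R}}\xspace}
\newcommand{\TLSSPU}{\ensuremath{\mathrm{3LSSPU}}\xspace}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\ob}[1]{\langle #1\rangle}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Stop}{\mathit{Stop}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\def\lastname{}

\begin{document}

\begin{frontmatter}
\title{A dichotomy for existential set formers in a three-sorted fragment of set theory with finite enumerations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the extensions of the three-sorted syllogistic \TL by existential set formers. These are the terms $\{Z:(\exists\vec y\in U)(\exists\vec W\in R)\,\theta\}$ in which $\theta$ is quantifier-free, does not mention the range variables $U$ and $R$, and does not equate $Z$ with one of the $\vec W$. We isolate a decidable property of such terms, called almost linkedness. All almost linked set formers can be added simultaneously: satisfiability and finite satisfiability remain decidable, although the finite model property is lost. Any other existential set former, added alone, makes both problems undecidable. We also settle the proposed extension of \TL by general union: satisfiability is decidable with one literal $X=\bigcup A$ and undecidable with two. The same criterion determines which $\forall^*\exists^*$ axiom schemes with relativized quantifiers can be added to the Bernays--Sch\"onfinkel--Ramsey class.
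\end{abstract}
\begin{keyword}
Computable set theory, stratified syllogistics, set formers, general union, decidability, indiscernibles.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A central aim of \emph{computable set theory} is to locate the border between the decidable and the undecidable collections of set-theoretic formulae, or \emph{syllogistics} \cite{CFO89,COP01}. Progress is usually made one construct at a time: an operator is added to a decidable language, and the decision problem is studied afresh.

The stratified syllogistics, whose variables are divided into sorts, have grown in this way. Ferro and Omodeo decided a language with individuals and sets of individuals \cite{FO78}. Cantone and Cutello decided the quantifier-free language \TLSSPU, which has a third sort for collections of sets, together with singleton, powerset, and general union \cite{CC93}. Quantified languages with three and four sorts were studied by Cantone and Nicolosi-Asmundo \cite{CN3,CN4}. In \cite{CN15} they proved a small model property for \TL, a three-sorted language with finite enumerations. There, an individual quantifier within the scope of set quantifiers must be \emph{linked} to them, that is, it must range over the intersection of the quantified sets. They observe that the most comprehensive construct of this language is the set former, and they use linked set formers to define several powerset operators and the unordered Cartesian product. General union is given by a set former which is not linked. They propose adding it, so as to subsume \TLSSPU.

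For neighbouring languages, particular extensions and sufficient conditions are known. Cantone and Longo showed that two literals $x\subseteq\mathrm{dom}(f)$ make a quantified fragment with ordered pairs undecidable \cite{CL12}. Cristi\'a and Rossi give a condition under which restricted quantifiers can alternate \cite{CR22}. The Bernays--Sch\"onfinkel--Ramsey class \cite{Ram30} tolerates acyclic alternations between sorts \cite{PLSS17}, and Elad and Shoham admit certain cycles on an ordered sort, under restrictions on variables and arities \cite{ES26}. We know of no earlier necessary and sufficient condition for the operators considered here.

In this paper we determine which set formers with one block of bounded quantifiers can be added to \TL. The bounds are arbitrary free variables, and the variable being collected may not be equated with a quantified one (Definition~\ref{def:former}). The only obstruction turns out to be the existence of arbitrarily many members of the defined collection, each of which needs a witness that neither it nor the others supply. Set formers without this obstruction are called \emph{almost linked}. We prove that the property is decidable, that all almost linked set formers can be added together, and that every other one leads to undecidability. Hence there is a largest decidable extension of this kind. It has formulae with infinite models only, so that the small model method has to be supplemented. We extract a highly symmetric model, and show that the behaviour of all its subsets can be recovered from that of the subsets of bounded size.

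General union is not almost linked. Two union literals already give undecidability, so that no decidable language closed under conjunction contains both \TL and \TLSSPU. On the other hand, satisfiability remains decidable with one union literal, and also with any number of unions of collections of bounded breadth.

Section~\ref{sec:lang} introduces the languages and states the main theorem. Section~\ref{sec:mach} develops the combinatorial machinery. The decidable case is treated in Section~\ref{sec:dec} and the undecidable case in Section~\ref{sec:undec}. Section~\ref{sec:expr} applies the results to specific operators and to first-order logic, and Section~\ref{sec:concl} lists some remaining questions.

\section{The language \TL and its extensions by set formers}\label{sec:lang}

We recall the language of \cite{CN15}. It has individual variables $x,y,\ldots$, set variables $X,Y,Z,W,\ldots$, and collection variables $A,B,\ldots$, of sorts $0$, $1$, and $2$. An \emph{interpretation} consists of a nonempty domain $D$ and an assignment of elements of $D$, subsets of $D$, and subsets of $\pow(D)$ to the variables of the three sorts. We often use the same letter for a variable and its value. The atoms of level $0$ are
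\[
x=y,\qquad x\in X,\qquad \{x_1,\ldots,x_k\}=X,\qquad \{x_1,\ldots,x_k\}\in A\qquad(k\geq1),
\]
and those of level $1$ are $X=Y$ and $X\in A$. The formulae of \TL are the propositional combinations of atoms and of formulae of the following two forms:
\begin{itemize}
\item $(\forall z_1)\ldots(\forall z_n)\varphi_0$, where $\varphi_0$ is a propositional combination of level $0$ atoms;
\item $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, where $\varphi_1$ is a propositional combination of atoms and of formulae of the first form for which $\neg\varphi_0\rightarrow\bigwedge_{i,j}z_i\in Z_j$ is valid.
\end{itemize}
In the second case we call $(\exists\vec z)\neg\varphi_0$ a \emph{linked component}, and a tuple of individuals satisfying $\neg\varphi_0$ a \emph{solution} of it. All entries of a solution belong to $Z_1\cap\dots\cap Z_m$.

The \emph{colour} of a set $V\subseteq D$ specifies which of the collection variables under consideration have $V$ as a member. A formula is \emph{finitely satisfiable} if it has a model with $D$ finite.

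\begin{definition}[Existential set formers]\label{def:former}
An \emph{existential set former}, or just \emph{set former}, is a term
\[
F=\{Z:(\exists y_1,\ldots,y_p\in U)(\exists W_1,\ldots,W_q\in R)\,\theta\}\qquad(p,q\geq0),
\]
where $\theta$ is a propositional combination of atoms, none of which equates $Z$ with some $W_j$, and $U$, $R$ are variables of sorts $1$, $2$ not occurring in $\theta$. The variables of $\theta$ other than $Z,\vec y,\vec W$ are its \emph{parameters}. In an interpretation, a \emph{witness} of $V\subseteq D$ is a tuple $w\in U^p\times R^q$ which satisfies $\theta$ when $Z$ is assigned $V$. The value of $F$ is the collection of the sets having a witness.
\end{definition}

One can assert $U=D$ and $R=\pow(D)$ in \TL, so unbounded quantifiers are a special case. In that case an atom $Z=W_j$ can be eliminated: either substitute $Z$ for $W_j$, or ask for one more individual on which the two sets differ. Universal quantifier blocks are obtained by complementation. A set of individuals $\{z:\ldots\}$ is represented by the collection of its singletons.

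For a family $\mathfrak F$ of set formers, $\Lg[\mathfrak F]$ consists of the propositional combinations of \TL-formulae and literals $B=F$, where $F$ belongs to $\mathfrak F$ up to an injective renaming of variables. The language $\Lg^+[\mathfrak F]$ admits, as further propositional components, all formulae $(\forall\vec x)(\forall\vec Z)\varphi$ with $\varphi$ quantifier-free.

\subsection{Characterizing the almost linked set formers}

Fix a set former $F$, and let $l$ be the least number $\geq2$ bounding the lengths of its enumerations. A set is \emph{small} if it has between $1$ and $l$ elements, and \emph{large} otherwise. (The empty set, which is never the value of an enumeration, counts as large.) An \emph{object} is an individual or a set of individuals; these two sorts are regarded as disjoint. Put
\[
\ob u=\{u\}\ \text{ for } u\in D,\qquad \ob V=V\ \text{ for small }V,\qquad \ob V=\{V\}\ \text{ for large }V,
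\]
and extend this notation to tuples by taking unions. A tuple $w$ \emph{lies in} a set $P$ of objects if $\ob w\subseteq P$. A set $S$ of objects \emph{serves} $V$ if $V$ has a witness lying in $V\cup S$.

Let $\pi$ be the tuple of the values of the parameters of sorts $0$ and $1$. If $w$ is a witness of $V$, the \emph{block} of $(V,w)$ consists of $\ob w\cup\ob\pi$ and, when $V$ is small, of the elements of $V$. Every block has at most $r$ members, where $r$ is $l$ times the number of variables of sorts $0$ and $1$ in $F$.

\begin{definition}[Almost linked set formers]
A \emph{private system} of length $n$ for $F$ consists of an interpretation and pairs $(V_1,w_1),\ldots,(V_n,w_n)$, with $w_i$ a witness of $V_i$, such that no $V_i$ is served by the union of the blocks of the other $n-1$ pairs. The set former $F$ is \emph{almost linked} if the lengths of its private systems are bounded.
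\end{definition}

A subsequence of a private system is private, and the sets $V_i$ of a private system are pairwise distinct. If $q=0$ and $\theta$ implies $\bigwedge_i y_i\in Z$, as linkedness requires, then every member of $F$ is served by $\emptyset$ and there is no private system of length $1$.

\begin{theorem}\label{thm:main}
For existential set formers, the following hold.
\begin{itemize}
\item[(a)] It is decidable whether a set former is almost linked.
\item[(b)] Let $\mathfrak A$ be the family of all almost linked set formers. Satisfiability and finite satisfiability are decidable for $\Lg^+[\mathfrak A]$.
\item[(c)] If $F$ is not almost linked, then the finitely satisfiable and the unsatisfiable formulae of $\Lg[\{F\}]$ are recursively inseparable. This holds with the number of literals $B=F$ bounded by a constant depending only on $F$.
\end{itemize}
Consequently, satisfiability for $\Lg[\mathfrak F]$ is decidable if and only if $\mathfrak F\subseteq\mathfrak A$, and the same is true of finite satisfiability.
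\end{theorem}

\section{Private systems}\label{sec:mach}

We first bring long private systems into a regular form. We then draw two consequences from their absence.

\subsection{Patterns}

\begin{definition}[Patterns]
A \emph{pattern} for $F$ is an interpretation together with sets $V_0,V_1,\ldots$, as follows. Its domain is the disjoint union of a finite \emph{core} $K$ and of sets $E_i=\{e_{i,1},\ldots,e_{i,s}\}$ of size $s$, for $i\in\NN$. The sets $\{e_{i,j}:i\in\NN\}$ and the singletons of elements of $K$ are called \emph{kinds}.
\begin{itemize}
\item[(P1)] Consider the $V_i$, the members of $R$, and the values of the set parameters. Each large set in this list contains $l+1$ elements of $K$ and has a \emph{tag}, that is, a chosen element belonging neither to $U$ nor to another set in the list. The tags form a union of kinds, and sets with tags of the same kind have the same colour. A large $V_i$ is neither a member of $R$ nor the value of a parameter.
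\end{itemize}
The \emph{code} of a tuple $w$ is $\ob w$ with each large set replaced by its tag.
\begin{itemize}
\item[(P2)] The code of $\pi$ is included in $K$. Each $V_i$ has a witness whose code is included in $K\cup E_i$.
\item[(P3)] For some $k$ with $1\leq k<s$, we have $V_i\cap E_i=\{e_{i,1},\ldots,e_{i,k}\}$ for all $i$. Neither $V_i\cap K$ nor the colour of $V_i$ depends on $i$. Either every $V_i$ is a small subset of $K\cup E_i$, or every $V_i$ is large with tag $e_{i,1}$.
\item[(P4)] The code of every witness of $V_i$ meets $E_i\setminus V_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pattern}
From $F$ one can compute $n_F$ with the following property. If $F$ has a private system of length $n_F$, then it has a pattern and, for every $n\geq1$, a private system of length $n$ over at most $(r+1)n+l+1$ individuals.
\end{lemma}

\begin{proof}
Given a private system, list each of its blocks as an $r$-tuple, with repetitions if necessary. The \emph{diagram} of a subsequence of the system records:
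\begin{itemize}
\item the sorts of the objects listed in its blocks, and the equalities between them;
\item how the $w_i$, the tuple $\pi$, and the small $V_i$ are formed from listed objects, and which $V_i$ are values of which parameters;
\item which listed individuals belong to $U$, to each listed set, and to each $V_i$;
\item the colours of the listed sets, of the $V_i$, and of the small sets of listed individuals.
\end{itemize}
The diagram determines whether a tuple lying in the listed objects is a witness of $V_i$. There are computably many diagrams of each length. Put $h=r+2$. By Ramsey's theorem we can compute $n_F$ such that every private system of length $n_F$ has a subsystem of length $h$ in which subsequences of equal length have equal diagrams. In this subsystem no $V_i$ is the value of a parameter, because the $V_i$ are distinct.

Prescribe these same diagrams for all subsequences of length at most $h$ of a sequence indexed by $\NN$. This defines an infinite diagram. Indeed, each recorded fact concerns at most $l$ pairs, and each instance of transitivity or substitution of equals concerns at most $l+1\leq h$ pairs. If position $a$ of some block equals position $b$ of a later one, then position $a$ of any two blocks equals position $b$ of a third, and is therefore constant. Thus every listed object occurs in just one block or in all of them.

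We realize the infinite diagram. As individuals take the listed ones, $l+1$ new padding individuals, and a new tag for each listed set and for each large $V_i$. A large $V_i$ is treated as distinct from all listed sets, which is harmless because $\theta$ has no atom $Z=W_j$. A listed set or large $V_i$ consists of its listed elements, its tag, and the padding. The set $U$ contains only listed individuals, and the collections contain only sets whose colours are recorded. Both follow the diagram, except that large $V_i$ are left out of $R$.

Let $K$ consist of the padding and of the individuals, and the tags of the sets, that occur in all blocks. Let $E_i$ consist of the remaining individuals and tags coming from the $i$th pair. The set $V_i$ meets $E_i$, since it either has a tag there or is small and differs from the other $V_j$. With a suitable numbering, (P1)--(P3) follow from the construction, the inequality $k<s$ being a consequence of (P2) and (P4).

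Suppose that the code of a witness $w$ of $V_i$ misses $E_i\setminus V_i$. Then $\ob w$ consists of at most $r$ listed objects, each of which belongs to $V_i$ or to another block. This is visible in the diagram of at most $r+1$ pairs. That diagram also occurs in the original system, contradicting its privacy. So (P4) holds, and the realized pairs form a private system. Realizing only the first $n$ pairs gives the bound on the domain.
\end{proof}

Thus $F$ is almost linked if and only if it has no private system of length $n_F$ over at most $(r+1)n_F+l+1$ individuals. This proves Theorem~\ref{thm:main}(a). Moreover, an almost linked $F$ has no private system of length $n_F$ at all.

\subsection{Sharing of witnesses}

In the next two lemmas $F$ is almost linked, $t_F=(2r+1)n_F$, and an interpretation is fixed.

\begin{lemma}\label{lem:critical}
Let $P\supseteq\ob\pi$ be a set of objects, let $\Delta_1,\ldots,\Delta_t$ be pairwise disjoint sets of objects, and let $V_1,\ldots,V_t\subseteq D\cap P$. Assume that, for every $i$, the set $V_i$ is disjoint from $\Delta_i$ and has a witness lying in $P$, and that $\ob w$ meets $\Delta_i$ for every such witness $w$. Then $t<t_F$.
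\end{lemma}

\begin{proof}
Choose a witness $w_i$ of $V_i$ lying in $P$. Join $i\neq j$ if the block of $(V_j,w_j)$ meets $\Delta_i$, or conversely. This graph has at most $rt$ edges, so by Tur\'an's theorem it has an independent set $I$ with $|I|\geq t/(2r+1)$. For $i\in I$, the union of $V_i$ and the other blocks indexed by $I$ is included in $P\setminus\Delta_i$. The pairs indexed by $I$ therefore form a private system, whence $|I|<n_F$.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\cZ$ be a family of sets having witnesses. There is $b\in\NN$ such that, for every finite $\cZ'\subseteq\cZ$, some set of at most $b$ objects serves all members of $\cZ'$. These objects can be taken from blocks.
\end{lemma}

\begin{proof}
Fix a witness, and hence a block, for each member of $\cZ$, and put $n=n_F$. Call a subfamily of $\cZ$ \emph{good} if any finitely many of its members are served by the union of some $n-1$ blocks. It suffices to cover $\cZ$ by finitely many good subfamilies. If this is impossible, there is an ultrafilter on $\cZ$ containing no good subfamily. Write $\forall^*V$ for ``for all $V$ in some member of the ultrafilter''. This quantifier commutes with finite conjunctions and disjunctions.

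In every $(V_1,\ldots,V_n)\in\cZ^n$, some entry is served by the blocks of the others. Hence there is a fixed $i$ such that
\[
\forall^*V_1\ldots\forall^*V_n\ \ (V_i\text{ is served by the blocks of the }V_j,\ j\neq i).
\]
Fix $V_1,\ldots,V_{i-1}$ for which the rest of this statement holds. The family of those $V_i$ which are so served for $\forall^*V_{i+1}\ldots\forall^*V_n$ belongs to the ultrafilter. For finitely many of its members, a common choice of $V_{i+1},\ldots,V_n$ exists. This family is therefore good, a contradiction.
\end{proof}

The number $b$ may depend on the interpretation. We will not need a uniform bound.

\section{The satisfiability problem for almost linked set formers}\label{sec:dec}

We prove Theorem~\ref{thm:main}(b). After a normalization step, we bound the size of a least finite model. We then show that arbitrary satisfiable formulae have finitely described certificates.

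\subsection{Normalized conjunctions and their relativization}

A positive literal $B=F$ is the conjunction of $B\subseteq F$ and of the universal formula expressing $F\subseteq B$. A negative one states that some set either belongs to $B$ and has no witness, or has a witness and is not in $B$. As in \cite{CN15}, we repeatedly take disjunctive normal forms and replace outermost existential quantifiers by new free variables. Both problems thereby reduce to \emph{normalized conjunctions}, whose conjuncts have the following types:
\begin{itemize}
\item[(I)] $(\forall\vec x)(\forall\vec Z)\varphi$, with $\varphi$ quantifier-free and a possibly empty prefix;
\item[(II)] \TL-formulae $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$;
\item[(III)] $B\subseteq F$, with $F$ almost linked.
\end{itemize}
Fix such a conjunction $\psi$, and let $\ell\geq2$ bound the lengths of its enumerations. In connection with a conjunct $B\subseteq F$, the notions of Section~\ref{sec:lang} refer to that $F$.

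In a \emph{general interpretation}, set quantifiers range over a family $\cS\subseteq\pow(D)$. This family contains the values of the set variables, the members of the collections, and all sets with at most $\ell$ elements. The interpretation is \emph{rich} if $\cS$ contains all finite subsets of $D$. If collection variables are read as unary predicates, the rich models of $\psi$ are, up to isomorphism, the models of a recursive two-sorted first-order theory. Its axioms are $\psi$, extensionality, and, for each $j\geq0$, the statement that any $j$ individuals form a set.

In a rich interpretation, call a pair $(D^*,\cY)$, with $\emptyset\neq D^*\subseteq D$ and $\cY\subseteq\cS$, \emph{adequate} if $D^*\cup\cY$ contains the values of the free variables of $\psi$ of sorts $0$ and $1$, and
\begin{itemize}
\item[(A1)] distinct members of $\cY$ differ on $D^*$;
\item[(A2)] $|Y\cap D^*|\geq\min(|Y|,\ell+1)$ for every $Y\in\cY$;
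\item[(A3)] a linked component of $\psi$ that is true of a tuple from $\cY$ has a solution in $D^*$.
\end{itemize}
The \emph{relativization} to an adequate pair has domain $D^*$. Its sets are the finite subsets of $D^*$ and the traces $Y\cap D^*$, for $Y\in\cY$. The \emph{lift} $\widehat V$ of such a set $V$ is $Y$ if $V$ is the trace of $Y\in\cY$, and is $V$ otherwise. Each $V$ receives the colour of $\widehat V$, and set variables are assigned the traces of their old values. This is the construction of \cite{CN15}, with $D^*$ and $\cY$ now allowed to be infinite.

\begin{lemma}\label{lem:rel}
Relativization preserves the conjuncts of types (I) and (II). If $\widehat V$ has a witness lying in $D^*\cup\cY$, then its trace is a witness of $V$ in the relativization.
\end{lemma}

\begin{proof}
The lift is well defined by (A1), and $\widehat V\cap D^*=V$. By (A2), $\widehat V=V$ whenever $|V|\leq\ell$. Hence lifting preserves the truth values of all atoms. It also preserves those of the linked components. If all the lifted sets belong to $\cY$, this is (A3). Otherwise one of them is a subset of $D^*$, and it contains every solution. Both assertions follow.
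\end{proof}

\subsection{A small model property for finitely satisfiable conjunctions}

\begin{lemma}\label{lem:finite}
If $\psi$ has a finite model, then it has one whose size is bounded by a computable function of $\psi$.
\end{lemma}

\begin{proof}
Take a finite model. For each conjunct $B\subseteq F$, choose a minimal family $\cY'$ of large sets such that every member of $B$ has a witness lying in $P=D\cup\ob\pi\cup\cY'$. For each $Y\in\cY'$, some member of $B$ has $Y\in\ob w$ for all its witnesses $w$ lying in $P$. By Lemma~\ref{lem:critical}, $|\cY'|<t_F$. Let $\cY$ consist of the members of all these families and the values of the free set variables.

Choose $D_0$ of computably bounded size such that $(D_0,\cY)$ is adequate and, for each conjunct $B\subseteq F$, every member of $B\cap\cY$ has a witness lying in $D_0\cup\cY$. Next, choose a minimal $D^*\supseteq D_0$ such that, for each such conjunct, every member of $B\cap\pow(D^*)$ has a witness lying in $D^*\cup\cY$. The set $D$ itself has this property.

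Let $u\in D^*\setminus D_0$. By minimality, there are a conjunct $B\subseteq F$ and a set $V\in B$ with $V\subseteq D^*\setminus\{u\}$ such that $u\in\ob w$ for all witnesses $w$ of $V$ lying in $D^*\cup\cY$. By Lemma~\ref{lem:critical}, fewer than $t_F$ individuals $u$ correspond to any one conjunct. This bounds $|D^*|$. Since $D^*$ is finite, the relativization to $(D^*,\cY)$ is an ordinary interpretation, and it satisfies $\psi$ by Lemma~\ref{lem:rel}.
\end{proof}

\subsection{Certificates for satisfiable conjunctions}

Let $G$ be the automorphism group of $(\QQ,<)$. When $G$ acts on a set, a finite $J\subseteq\QQ$ \emph{supports} an element if every $g\in G$ that fixes $J$ pointwise fixes that element. We use the standard fact that the intersection of two finite supports is a support (see \cite{BKL14}). It follows that the orbit of a finitely supported element is a copy of the set of $e$-element subsets of $\QQ$, where $e$ is the size of its least support.

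A \emph{symmetric interpretation} is a general interpretation on which $G$ acts by automorphisms, such that $D\cup\cS$ has finitely many orbits and all its members have finite supports. It comes with a $G$-invariant family $\cD\subseteq\cS$ of \emph{designated} sets, which contains the values of the free set variables and all sets with at most $\ell$ elements.

An invariant relation between orbits depends only on the relative order of the least supports. Symmetric interpretations therefore have finite descriptions, which can be enumerated. The truth of a first-order sentence in one of them reduces to the decidable theory of $(\QQ,<)$.

Fix a symmetric interpretation. Let $o$ be the number of orbits of $D\cup\cD$, and let $d$ be the maximal size of a least support in $D\cup\cD$. For finite $J\subseteq\QQ$, let $D_J$ and $\cD_J$ consist of the individuals and the designated sets supported by $J$. Together they have at most $o\cdot2^{|J|}$ members. From $\psi$ and $d$ we can compute $L$ with the following property. For every conjunct of type (I) or (II), and every assignment of individuals and arbitrary subsets of $D$ to its prefix, some $J$ of size $L$ supports:
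\begin{itemize}
\item[(J1)] all individuals and designated sets which are values of the variables;
\item[(J2)] an element of the symmetric difference of any two distinct values of set variables, free or in the prefix;
\item[(J3)] a solution of each linked component of the conjunct which is true.
\end{itemize}

Let $|J|=L$. The \emph{view} of $V\subseteq D$ at $J$ consists of $V\cap D_J$ and of the truth values of the linked components of $\psi$, for all ways of assigning $V$ to at least one of $Z_1,\ldots,Z_m$ and members of $\cD_J$ to the others. Up to the action of $G$, the number of possible views is bounded computably in $\psi$, $o$, and $d$.

For a conjunct $B\subseteq F$ and a colour $c$, a \emph{$c$-witness} of $V$ is a tuple in $U^p\times(R\cap\cD)^q$ which satisfies $\theta$ at $V$ when the atoms $Z\in A$ are evaluated according to $c$.

\begin{lemma}\label{lem:rep}
There is a number $N$, computable from $\psi$, $o$, and $d$, such that every $V\in\pow(D)\setminus\cD$ has a subset $V^\circ$ with the following properties.
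\begin{itemize}
\item[(i)] $\ell<|V^\circ|\leq N$, and $V^\circ$ is not the value of a free set variable.
\item[(ii)] For every $J$ of size $L$ there is $g\in G$ such that $gV^\circ$ and $V$ have the same view at $J$.
\item[(iii)] For every conjunct of type (III) and every colour $c$, if $V^\circ$ has a $c$-witness, then so has $V$.
\end{itemize}
\end{lemma}

\begin{proof}
For each view of $V$, up to the action of $G$, choose one $J$ at which it occurs. Let $V^0\subseteq V$ consist of:
\begin{itemize}
\item for each chosen $J$, the elements of $V\cap D_J$ and a solution of each component recorded as true in the view;
\item some $\ell+1$ elements of $V$;
\item an element of $V\setminus X$, for each free set variable $X$ with $V\not\subseteq X$.
\end{itemize}
Let $V^0\subseteq V'\subseteq V$. Then $V'$ is not the value of an enumeration or of a free set variable. It agrees with $V$ on the values of the free individual variables, since these have empty support. A solution for $V'$ has its entries in $V'$, and is consequently a solution for $V$. The solutions chosen for $V$ are solutions for $V'$. So $V'$ and $V$ have the same view at each chosen $J$, and (ii) holds for $V'$.

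We enlarge $V^0$ to obtain (iii). Suppose that, for some conjunct $B\subseteq F$ and some colour $c$, the set $V^i$ has a $c$-witness $w_i$ while $V$ has none. Let $\Delta_i$ be the set of the individual entries of $w_i$ in $V\setminus V^i$, and put $V^{i+1}=V^i\cup\Delta_i$. The sets $\Delta_i$ are pairwise disjoint. Since $V\setminus\Delta_i$ and $V^i$ agree on the entries of $w_i$, this tuple is a $c$-witness of $V\setminus\Delta_i$. Every $c$-witness of $V\setminus\Delta_i$ has an entry in $\Delta_i$, for otherwise it would be a $c$-witness of $V$.

Consider the steps $i$ which use one fixed conjunct and one fixed $c$. Form an ordinary interpretation of $F$ by adding a new individual $u\notin U$, replacing $R$ by $R\cap\cD$, and putting the sets $(V\setminus\Delta_i)\cup\{u\}$ into the collection parameters prescribed by $c$. The witnesses of these sets are exactly the $c$-witnesses of the sets $V\setminus\Delta_i$. By Lemma~\ref{lem:critical}, with $P$ the set of all objects, there are fewer than $t_F$ such steps. The process therefore stops after a computably bounded number of steps, and its last set is the required $V^\circ$.
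\end{proof}

\begin{definition}[Certificates]
A \emph{certificate} for $\psi$ is a symmetric interpretation satisfying the conjuncts of types (I) and (II), such that
\begin{itemize}
\item[(C1)] for each conjunct $B\subseteq F$, every member of $B$ has a witness whose sets are designated;
\item[(C2)] $\cS$ contains all sets with at most $N$ elements, with $N$ as in Lemma~\ref{lem:rep}.
\end{itemize}
\end{definition}

It is decidable whether a finite description is that of a certificate.

\begin{lemma}\label{lem:sound}
If $\psi$ has a certificate, then $\psi$ is satisfiable.
\end{lemma}

\begin{proof}
Keep the domain, the values of the variables of sorts $0$ and $1$, and the colours of the designated sets. Give every other $V\subseteq D$ the colour that $V^\circ$ has in the certificate. We show that this ordinary interpretation satisfies $\psi$.

Consider a conjunct $B\subseteq F$ and a set $V\in B$ of colour $c$. If $V$ is designated, it keeps the witness given by (C1). Otherwise $V^\circ$ has a $c$-witness by (C1), and $V$ has one by Lemma~\ref{lem:rep}(iii). The latter is a witness of $V$.

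Consider now a conjunct of type (I) or (II) and an assignment to its prefix. Let $V_1,\ldots,V_n$ be the distinct values which are not designated, and choose $J$ satisfying (J1)--(J3). By Lemma~\ref{lem:rep}(ii), there are sets $V_i^*=g_iV_i^\circ$ having the same view at $J$ as $V_i$. They belong to $\cS$, and the colour of $V_i^*$ in the certificate is the new colour of $V_i$. An element of $G$ which fixes $J$ pointwise preserves views at $J$. As the $V_i^*$ are finite and $\QQ$ is dense, we may therefore arrange that the least supports of elements of different $V_i^*$ meet only within $J$. Then
\begin{equation}\label{eq:meet}
V_i^*\cap V_j^*\subseteq D_J\qquad(i\neq j).
\end{equation}

Replace each $V_i$ by $V_i^*$, and evaluate the matrix of the conjunct in the certificate, where it is true. The replacement preserves all atoms. Memberships of individuals are preserved by (J1), equalities between sets by (J2), and colours by construction; neither $V_i$ nor $V_i^*$ is the value of an enumeration.

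The replacement also preserves all linked components. This is trivial if $n=0$, and it follows from the equality of views if $n=1$. If $n\geq2$, a component which is true before the replacement has a solution in $D_J$ by (J3), and one which is true afterwards has a solution in $D_J$ by (\ref{eq:meet}). The solutions in $D_J$ are the same on both sides. Thus the matrix is true under the original assignment.
\end{proof}

For the converse we use the theorem of Ehrenfeucht and Mostowski \cite{EM56} in the following form (see \cite[Chapter~11]{Hod93}). \emph{Let $s_0,s_1,\ldots$ be tuples of the same shape in a structure with Skolem functions. There is an elementarily equivalent structure generated by indiscernible tuples $(s'_i)_{i\in\QQ}$, in which every formula true of all increasing subsequences of $(s_i)$ is true of all increasing subsequences of $(s'_i)$. The group $G$ acts on it by automorphisms, with $gs'_i=s'_{g(i)}$.}

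\begin{lemma}\label{lem:complete}
If $\psi$ has a rich model, then it has a certificate.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} to each conjunct $B\subseteq F$, with $\cZ=B$. This is legitimate because witnesses and blocks do not depend on $\cS$. We obtain a fixed shape of tuples $s$ of individuals and members of $\cS$ such that any finitely many members of the collections $B$ are served by the entries of a single $s$. We require every such tuple to contain an individual and the values of the free variables of sorts $0$ and $1$.

Let $m\geq2$ bound the lengths of the prefixes of type (II). For every sequence $\sigma$ of $m$ such tuples, possibly with repetitions, choose a list $H(\sigma)$ of individuals such that:
\begin{itemize}
\item $H(\sigma)$ contains the individuals in $\sigma$, and forms an adequate pair with the sets in $\sigma$;
\item whenever a set $Y$ in $\sigma$ is served by a tuple $s$ of $\sigma$ for some conjunct, $H(\sigma)$ contains the individuals in $\ob w$, for a corresponding witness $w$ lying in $Y\cup s$.
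\end{itemize}
The lists can be given a fixed length, so that $H$ amounts to finitely many functions. Choose $s_0,s_1,\ldots$ recursively, so that $s_i$ serves all members of the collections $B$ which occur in an earlier tuple or are subsets of the finite set
\[
H_i=\bigcup\{H(\sigma):\sigma\in\{s_0,\ldots,s_{i-1}\}^m\}.
\]
All these properties are expressed by first-order formulae which hold of all increasing subsequences.

Add $H$ and Skolem functions to the structure, and pass to a rich model with indiscernibles $(s'_i)_{i\in\QQ}$. Let $\cY$ consist of the sets occurring in the $s'_i$, and let $D^*$ be the union of the lists $H(\sigma)$ for $\sigma$ formed from the $s'_i$. Both are $G$-invariant, with finitely many orbits and finite supports. The pair $(D^*,\cY)$ is adequate. Since $\QQ$ has no last element, each member of a collection $B$ which belongs to $\cY$, or is a finite subset of $D^*$, is served by some $s'_i$. It therefore has a witness lying in $D^*\cup\cY$.

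Relativize to $(D^*,\cY)$, and designate the traces of the members of $\cY$ and the sets with at most $\ell$ elements. This determines $o$, $d$, and $N$. Discard the sets which are not designated and have more than $N$ elements. Finitely many orbits remain, and universal conjuncts are preserved. By Lemma~\ref{lem:rel}, the result is a certificate.
\end{proof}

To decide whether $\psi$ is satisfiable, search in parallel for a certificate and for a contradiction in the first-order theory of its rich models. By the completeness theorem and Lemma~\ref{lem:complete}, one of the searches succeeds. In the first case $\psi$ is satisfiable, by Lemma~\ref{lem:sound}. In the second it is not, since ordinary models are rich. (This way of deriving decidability from finitely described infinite models is also used in \cite{ES26}.) Together with Lemma~\ref{lem:finite}, this proves Theorem~\ref{thm:main}(b).

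\section{Undecidability for the remaining set formers}\label{sec:undec}

Let $F$ be a set former which is not almost linked, and fix a pattern for it. Call the $k$ elements of $E_i\cap V_i$ \emph{inputs} and the $s-k$ elements of $E_i\setminus V_i$ \emph{outputs}. Condition (P4) will allow us to deduce the existence of one output from that of all the inputs. We cannot predict which output is obtained, and $k$ of them are needed in order to continue. For this reason we superimpose several copies of the pattern.

\subsection{Forcing a successor relation}

We define an interpretation $\cK$. For $t\in\NN$, its \emph{stage} $t$ is $\{t\}\times\{1,\ldots,s-1\}$; the second coordinate is the \emph{index}. For every triple $\gamma=(\varepsilon,\alpha,\beta)$ with
\[
\varepsilon\in\{0,1\},\qquad \alpha,\beta\subseteq\{1,\ldots,s-1\},\qquad |\alpha|=k,\qquad|\beta|=s-k,
\]
take a copy of the pattern with its own core. Identify the inputs in $E_i$ with $\{2i+\varepsilon\}\times\alpha$ and the outputs with $\{2i+\varepsilon+1\}\times\beta$, both in increasing order. The domain of $\cK$ consists of the stages and the cores. Each copy interprets its own renaming $F_\gamma$ of $F$, and colours in that copy refer to the variables of $F_\gamma$. In addition, $\cK$ interprets:
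\begin{itemize}
\item individual variables naming the elements of the cores and $(0,1),\ldots,(0,k)$;
\item set variables for each index, each residue of the stage modulo $4$, the stages $0$ and $1$, and each kind of each copy;
\item collection variables for the sets $\{x,y\}$ with $x,y$ in the same stage, and for those with $x,y$ in consecutive stages;
\item for each copy, and each kind $\kappa$ consisting of tags or of the elements $e_{i,1}$, the collection $I_\kappa=\{\{e,a\}:e\in\kappa,\ a\in V(e)\setminus\{e\}\}$.
\end{itemize}
Here $V(e)$ is the set with tag $e$, and $V(e_{i,1})=V_i$. Since $V(e)\cap\kappa=\{e\}$, we have
\begin{equation}\label{eq:Ve}
V(e)=\{e\}\cup\{a:\{e,a\}\in I_\kappa\}.
\end{equation}
In other interpretations we take (\ref{eq:Ve}) as the definition of $V(e)$, and we use words such as ``stage'' and ``index'' in the sense given by the above variables. Let $x\prec y$ be the quantifier-free formula stating that $x$ and $y$ are in consecutive stages and that the residue of $y$ follows that of $x$.

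The \emph{type} of a tuple of individuals records the truth values, on its entries and on the named individuals, of the atoms $x=y$, $x\in X$, and $\{x_1,\ldots,x_j\}\in A$ with $j\leq l$, for the variables $X$ and $A$ introduced so far. Let $\Lambda$ be the universal formula of level $0$ stating that every $(k+r+3)$-tuple has one of the finitely many types realized in $\cK$.

Take a new set variable $\Stop$ and new collection variables $B_\gamma$. Write
\[
\mathit{In}_\kappa(W)\quad\text{for}\quad(\forall e,a\in W)(e\in\kappa\wedge a\neq e\rightarrow\{e,a\}\in I_\kappa).
\]
The formula $\Phi$ is the conjunction of $\Lambda$ and, for each copy $\gamma$ and each of its kinds $\kappa$ of tags, of the following statements.
\begin{itemize}
\item[(S1)] Every $W\in R$ is small or contains a tag.
\item[(S2)] Every $W\in R$ meeting $\kappa$ satisfies $\mathit{In}_\kappa(W)$ and has the colour associated with $\kappa$ by (P1).
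\item[(S3)] For all $W\in R$ and $Y\in I_\kappa$, if $W\cap Y$ has an element in $\kappa$, then it has an element outside $\kappa$.
\item[(S4)] Let $\kappa_1,\ldots,\kappa_k$ be the kinds of the inputs. Suppose that $Z$ includes $V_0\cap K$, satisfies $\mathit{In}_{\kappa_1}(Z)$, and has elements $x_1\in\kappa_1\setminus\Stop$, $x_2\in\kappa_2,\ldots,x_k\in\kappa_k$ in the same stage. Then $Z\in B_\gamma$, and $Z$ has the colour of $V_0$.
\item[(S5)] The set parameters have the colours they have in the pattern, and $B_\gamma=F_\gamma$.
\end{itemize}
The individual quantifiers in (S1)--(S4) range over $W$, $W\cap Y$, or $Z$, and are thus linked. Hence $\Phi$ is a conjunction of \TL-formulae and literals $B_\gamma=F_\gamma$.

\begin{lemma}\label{lem:trunc}
For every $t$, the formula $\Phi$ has a model whose domain consists of the cores and the stages $0,\ldots,t$, whose tuples have the same types as in $\cK$, and in which $\Stop$ is stage $t$.
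\end{lemma}

\begin{proof}
Restrict the set variables to this domain. Small sets keep their colours. In each copy, give the trace of a tagged set whose tag survives its old colour, and give the sets satisfying the premise of (S4) the colour of $V_0$. Put no other large sets in the collections, and let $B_\gamma$ be the value of $F_\gamma$.

A set $Z$ satisfying the premise of (S4) is included in some $V_i$ and agrees with it on $K\cup E_i$. If $V_i$ is small, then $Z=V_i$. Otherwise $Z$ contains the tag of $V_i$ and $l+1$ core elements. Traces of tagged sets also contain $l+1$ core elements. So the colouring is consistent and no type changes. The formula $\Lambda$ and conditions (S1)--(S3) and (S5) now follow from the definitions.

For (S4), the outputs in $E_i$ are present because $x_1\notin\Stop$. The sets $Z$ and $V_i$ have the same colour and agree on $K\cup E_i$. If they are large, neither is equal to a parameter or an enumeration. Therefore the trace of the witness given by (P2) is a witness of $Z$, and $Z\in B_\gamma$.
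\end{proof}

\begin{lemma}\label{lem:chain}
Every model of $\Phi$ contains a sequence $u_0\prec u_1\prec\cdots$, with $u_0$ in stage $0$, which is infinite or ends with an element of $\Stop$.
\end{lemma}

\begin{proof}
Call $(x_1,\ldots,x_k)$ \emph{full} if its entries are pairwise in the same stage and have increasing indices. The named elements of stage $0$ form a full tuple. It suffices to show that, for every full tuple with $x_1\notin\Stop$, there is a full tuple $(x'_1,\ldots,x'_k)$ with $x_1\prec x'_1$.

Let $\alpha$ be the set of indices of the $x_j$, and let $\varepsilon$ be the parity of their residue. Fix any $\beta$, and consider the copy $\gamma=(\varepsilon,\alpha,\beta)$. By $\Lambda$, the set $Z=V(x_1)$ satisfies the premise of (S4). It therefore has the colour of $V_0$ and has a witness $w$.

By (S1), a large set $W$ in $w$ contains a tag $e$, of some kind $\kappa$. By (S2), $W\subseteq V(e)$. If $\{e,a\}\in I_\kappa$, then (S3) applied to $Y=\{e,a\}$ gives $a\in W$. Thus $W=V(e)$, and $w$ has a code of at most $r$ individuals. By $\Lambda$, there is a tuple in $\cK$ with the same type as $x_1,\ldots,x_k$ followed by this code. It consists of the inputs in some $E_i$ and of the code of a tuple $w'$.

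We check that $w'$ is a witness of $V_i$. On each side, every set involved, including the parameters, is either small and given by its elements, or of the form $V(e)$ for a tag $e$. For $Z$ and the parameters this follows from $\Lambda$. Membership of an individual in such a set is determined by the type. Also by $\Lambda$, a tagged set has more than $l$ elements and no second tag of this copy. Hence equalities among the sets and enumerations are determined by the type. Colours, including membership in $R$, are determined by the type for small sets, and by (S2), (S4), and (S5) for tagged sets. The remaining atoms, and membership in $U$, are recorded in the type. So $w'$ is a witness.

By (P4), the code of $w'$ contains an output in $E_i$. The corresponding element $y$ of the code of $w$ satisfies $x_1\prec y$ and has its index in $\beta$. As $\beta$ was arbitrary, the set of the indices of the elements $y$ with $x_1\prec y$ meets every $(s-k)$-element subset of $\{1,\ldots,s-1\}$. It therefore has at least $k$ members. By $\Lambda$, all these elements $y$ are in the same stage, and $k$ of them form a full tuple.
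\end{proof}

\subsection{The reduction}

We finish with the usual encoding of computations on a grid (see \cite{BGG97}). Let $T$ be a deterministic Turing machine started on an empty one-way infinite tape. Let $\tau(i,j)$ be the content of cell $j$ at time $i$, including the state if the head is there. Then $\tau(i+1,j)$ is a fixed function of $\tau(i,j-1)$, $\tau(i,j)$, $\tau(i,j+1)$, or of the last two when $j=0$. We assume that $T$ accepts or rejects by writing a special symbol $\mathsf{acc}$ or $\mathsf{rej}$ in cell $0$, after which nothing changes. The accepting and the rejecting machines are recursively inseparable.

Call the individuals of even residue \emph{rows} and those of odd residue \emph{columns}. For each cell content $a\neq\mathsf{rej}$ take a collection variable $C_a$, and say that $(x,y)$ \emph{carries} $a$ if $\{x,y\}\in C_a$. Write $x\prec^2x'$ if $x\prec z\prec x'$ for some $z$. Let $\Theta_T$ state the following, for all rows $x,x'$ and columns $y,y',y''$.
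\begin{itemize}
\item $(x,y)$ carries exactly one symbol.
\item If $x$ is in stage $0$, this symbol is $\tau(0,0)$ when $y$ is in stage $1$, and the blank otherwise.
\item If $x\prec^2x'$ and $y\prec^2y'\prec^2y''$, the symbol of $(x',y')$ results from those of $(x,y)$, $(x,y')$, $(x,y'')$ by the rule of $T$.
\item If $x\prec^2x'$, $y$ is in stage $1$, and $y\prec^2y'$, the symbol of $(x',y)$ results from those of $(x,y)$, $(x,y')$ by the rule for cell $0$.
\item $\Stop$ contains only columns. If $x\prec y'\in\Stop$ and $y$ is in stage $1$, then $(x,y)$ carries $\mathsf{acc}$.
\end{itemize}
Since $\prec^2$ occurs only in premises, $\Theta_T$ is a universal formula of level $0$.

If $T$ accepts at time $t$, apply Lemma~\ref{lem:trunc} with last stage $2t+1$. Let $(x,y)$ carry $\tau(i,j)$ when $x$ is in stage $2i$ and $y$ is in stage $2j+1$. This is a finite model of $\Phi\wedge\Theta_T$.

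Suppose that $T$ rejects and that $\Phi\wedge\Theta_T$ has a model. Take the sequence of Lemma~\ref{lem:chain}. By $\Lambda$, its only term in stage $1$ is $u_1$. If $u_{2t+1}$ is defined, induction on $i$ shows that $(u_{2i},u_{2j+1})$ carries $\tau(i,j)$ whenever $i+j\leq t$. No pair carries $\mathsf{rej}$, so the sequence is finite and ends with some $u_{2t+1}\in\Stop$. Then $\tau(t,0)=\mathsf{acc}$, a contradiction. As $\Phi$ does not depend on $T$, Theorem~\ref{thm:main}(c) follows.

\section{Expressiveness and its limits}\label{sec:expr}

Table~\ref{tab} shows some set formers which are not almost linked. In each row the individuals $a_i,b_i,c_i$, for $i\in\NN$, are all distinct and $U$ is the whole domain. The second and fourth rows show that general intersection and the operator $\{Z:U\subseteq Z\}$ cannot be added to \TL, although $\{Z:Z\subseteq U\}$ is expressible in it.

\begin{table}[t]{\small
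\begin{center}
\begin{tabular}{c|c}
\emph{matrix $\theta$} & \emph{private systems}\\
\hline\\[-.25cm]
$Z=\{y\}\wedge y\in W$ & $V_i=\{a_i\}$, \ $R=\{\{a_i,b_i\}:i\in\NN\}$\\
$Z=\{y\}\wedge y\notin W$ & $V_i=\{a_i\}$, \ $R=\{U\setminus\{a_i\}:i\in\NN\}$\\
$y\in Z\wedge y\in W$ & $V_i=\{a_i\}$, \ $R=\{\{a_i,b_i\}:i\in\NN\}$\\
$y\notin Z$ & $V_i=U\setminus\{a_i\}$\\
$Z=\{y_1,y_2\}\wedge\{y_1,y_2,y_3\}\in A$ & $V_i=\{a_i,b_i\}$, \ $A=\{\{a_i,b_i,c_i\}:i\in\NN\}$\\[.1cm]
\hline
\end{tabular}
\end{center}
\caption{\label{tab}Some set formers whose addition makes \TL undecidable.}}
\end{table}

\subsection{General union}

\begin{theorem}
Satisfiability and finite satisfiability are undecidable for conjunctions of a \TL-formula and two literals of the form $X=\bigcup A$. Satisfiability is decidable for propositional combinations of \TL-formulae and one such literal.
\end{theorem}

\begin{proof}
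The first set former $F$ of Table~\ref{tab} has a pattern with $s=2$ and $k=1$. Take $|K|=3$, $U=\{e_{i,1}:i\in\NN\}$, $V_i=\{e_{i,1}\}$, and $R=\{K\cup E_i:i\in\NN\}$, with tags $e_{i,2}$. There are then exactly two triples $\gamma$. Each literal $B=F$ can be replaced, with a new variable $X$, by
\[
X=\bigcup R\ \wedge\ (\forall Z)\big(Z\in B\leftrightarrow(\exists y\in Z)(Z=\{y\}\wedge y\in U\wedge y\in X)\big).
\]
This proves the first assertion.

For the second, $X\neq\bigcup A$ and $\bigcup A\subseteq X$ reduce to conjuncts of type (I). It remains to treat conjuncts of types (I) and (II) together with one conjunct $X\subseteq\bigcup A$. Replace (C1) by the requirement that every element of $X$ belong to a designated member of $A$. Lemma~\ref{lem:sound} still holds, because designated sets keep their colours. We adapt Lemma~\ref{lem:complete}.

In a rich model, call the value $X'$ of a free set variable \emph{approximable} if each of its finite subsets is included in some $W\in A$ with $W\subsetneq X'$. Choose a finite $D_0$ which forms an adequate pair with the values of the free set variables. Enlarge it so that, for each non-approximable $X'$, it includes a finite subset of $X'$ included in no such $W$. Let $s_i$ list:
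\begin{itemize}
\item the elements of $D_0$ and the values of the free set variables;
\item for each $x\in D_0\cap X$, a member of $A$ containing $x$;
\item for each approximable $X'$, a member of $A$ including $X'\cap H_i$.
\end{itemize}
The lists $H(\sigma)$ can be chosen so that each entry belongs to $D_0$, to a member of $A$ occurring in $\sigma$, or to an approximable set. Indeed, requirements concerning only values of free variables are met in $D_0$. The other instances of (A2) and, by linkedness, of (A3) are met inside a member of $A$ in $\sigma$. For (A1), let $W\in A$ and $Y\neq W$ occur in $\sigma$. If $W\not\subseteq Y$, choose an element of $W\setminus Y$. Otherwise choose one of $Y\setminus W$. Any choice will do if $Y$ is in $A$ or approximable, and in the remaining case there is one in $D_0$.

Name the elements of $D_0$ by constants. The listed properties then pass to the indiscernible sequence, so that each element of $D^*\cap X$ belongs to a member of $A\cap\cY$. Relativization gives a certificate, and the decision procedure is as before.
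\end{proof}

The number of unions need not be limited if the collections are suitably restricted. Say that $A$ has \emph{breadth at most $p$} if there are no individuals $y_0,\ldots,y_p$ and sets $W_0,\ldots,W_p\in A$ satisfying
\[
\delta_p\ \equiv\ \bigwedge_i y_i\in W_i\wedge\bigwedge_{i\neq j}y_i\notin W_j .
\]
This is a condition of type (I). For $p=1$ it states that $A$ is a chain.

Consider the set former with matrix $Z=\{y\}\wedge(y\in W\vee\delta_p)$, where all variables but $Z$ are quantified. It has no private system of length $p+2$. To see this, write $V_i=\{a_i\}$. A witness satisfying $\delta_p$ would serve all the other $V_j$. So each $w_i$ has an entry $W^i$ containing $a_i$, and privacy gives $a_j\notin W^i$ for $j\neq i$. But then any $p+1$ blocks provide an instance of $\delta_p$, and serve the remaining set.

When $U=D$ and $R$ has breadth at most $p$, this almost linked set former consists of the singletons of the elements of $\bigcup R$. Hence $\Lg^+[\mathfrak A]$ expresses ``$X=\bigcup A$ and $A$ has breadth at most $p$'', for every $p$, and any number of these statements may be used. In particular, it can state that $A$ is a nonempty chain with $\bigcup A\notin A$. This formula has infinite models only.

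\subsection{The Bernays--Sch\"onfinkel--Ramsey class}

The arguments apply also to ordered tuples in first-order logic. Let $\theta(\vec z,\vec y)$ be quantifier-free, in a vocabulary with equality, relation symbols, and constants, and let $B$ and $U$ be further relation symbols. Consider the scheme
\begin{equation}\label{eq:scheme}
(\forall\vec z)\Big(B(\vec z)\rightarrow(\exists\vec y)\Big(\bigwedge_jU(y_j)\wedge\theta(\vec z,\vec y)\Big)\Big).
\end{equation}
A \emph{private system} for it consists of tuples $\vec a_i$ with witnesses $\vec b_i$ in some structure, such that no $\vec a_i$ has a witness among its own entries, the constants, and the entries of the $\vec a_j,\vec b_j$ with $j\neq i$.

\begin{theorem}
Fix a family of schemes (\ref{eq:scheme}). Satisfiability of conjunctions of function-free $\exists^*\forall^*$ sentences and renamed copies of these schemes is decidable if and only if, for each scheme, the lengths of the private systems are bounded. The same holds for finite satisfiability, and the condition on a scheme is decidable.
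\end{theorem}

\begin{proof}
We repeat the preceding proofs with tuples $\vec a$ in place of the sets $V$, and with individuals as the only objects. The block of $(\vec a,\vec b)$ consists of the entries and the constants; $l$ bounds the arities, and $r\geq l$ bounds the sizes of the blocks. Diagrams and types record all relations. The proofs in Section~\ref{sec:mach} apply without tags or padding.

Suppose that the lengths are bounded. As in Lemma~\ref{lem:finite}, Lemma~\ref{lem:critical} bounds a minimal submodel of a finite model. In an arbitrary model, Lemma~\ref{lem:cover} gives tuples $s_i$ of fixed length which contain the constants and serve all tuples in the relations $B$ formed from entries of earlier $s_j$. The entries of the corresponding indiscernibles $(s'_i)_{i\in\QQ}$ form a model with finitely many orbits and finite supports. Such models can be enumerated and checked, and unsatisfiability is recursively enumerable.

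If the lengths are unbounded for some scheme, use Section~\ref{sec:undec}, the inputs being the entries of $\vec a_i$ outside the core. Omit the $I_\kappa$ and (S1)--(S3), and replace (S5) by a copy of the scheme. Let (S4) state that $B_\gamma$ holds of the tuple formed from $x_1,\ldots,x_k$ and the core constants in the way $\vec a_i$ is, whenever these elements have the input kinds, are in the same stage, and $x_1\notin\Stop$. All conjuncts other than the copies of the scheme are then universal, and Lemmas~\ref{lem:trunc} and~\ref{lem:chain} and the reduction hold as before.
\end{proof}

\section{Conclusions and future work}\label{sec:concl}

Among the extensions of \TL by existential set formers there is a largest decidable one, and a finite test determines whether a given set former belongs to it. General union does not, and for satisfiability the border lies between one occurrence and two.

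No such test exists for set formers with arbitrary quantifier prefixes. Conjoin to the condition defining general union a first-order sentence $\chi$ about a nonempty graph given by new parameters. If $\chi$ is unsatisfiable, the resulting term always denotes $\emptyset$. If $\chi$ has a finite model, we can add that model to the core, and the reduction of Section~\ref{sec:undec} applies. These two classes of sentences about graphs are recursively inseparable \cite{Lav63}.

Our procedure for satisfiability comes with no complexity bound, and the complexity of $\Lg^+[\mathfrak A]$ remains to be determined. It would also be useful to compute, for a given set former, the least number of occurrences causing undecidability, and to extend the classification to the four-sorted language of \cite{CN4}.

\end{document}
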